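# ALMOST-INJECTIVE PSEUDORANDOM GENERATORS FROM ANY ONE-WAY FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proofs that random data are hard to describe need pseudorandom generators that retain the entropy of their seed. From an arbitrary one-way function, this was known only after conditioning on a small set of seeds. We remove the conditioning. Every one-way function gives a pseudorandom generator that is injective on all but a $2^{-N^{1-\varepsilon}}$ fraction of its $N$-bit seeds, for any fixed $\varepsilon>0$. The generator runs in polynomial time with $O(\log N)$ bits of advice. In particular, with logarithmic advice, every one-way function gives an almost one-to-one one-way function.

We derive two consequences. First, the best failure probability for estimating the local description length of uniform labeled data within $\pm d$ is $\Theta(4^{-d})$, and time-bounded Kolmogorov complexity is hard on a constant fraction of uniform strings. These lower bounds hold on a set of lengths that meets every sufficiently late interval $[n,n+n^\varepsilon]$. Second, one-way functions secure against circuits give non-interactive zero-knowledge proofs for NP with a uniformly random reference string and an unbounded prover. In this proof system only the simulator uses the advice.

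**Contents.** 1. Introduction · 2. Preliminaries · 3. An Almost-Injective Generator · 4. Optimal Hardness on Uniform Data · 5. Zero Knowledge with a Uniform Reference String · References

## 1. Introduction

Liu–Pass proved that one-way functions exist exactly when time-bounded Kolmogorov complexity is hard on an inverse-polynomial fraction of uniform strings [LP20]. Myrisiotis proved an analogue for local descriptions of uniformly labeled points [Myr26]. He also showed that a trivial estimator with tolerance $d$ fails on $m$ points with probability $O(m4^{-d})$. A large polynomial factor separates this bound from his hardness theorem. Both characterizations therefore leave open whether an efficient algorithm can be exactly right on almost all random data.

The two proofs lose for the same reason. A heuristic may err on any sparse set, so a hardness proof needs a *dense* set of compressible strings that look random. The image of a pseudorandom generator is dense when its stretch is small and few seeds collide. However, the preimage sets of an arbitrary one-way function can have very different sizes. The standard remedy guesses the size and appends a hash of the matching length. A hash that is too short leaves collisions, and one that is too long may reveal the input. Liu–Pass thus obtain a generator that is secure and entropy preserving only on an event of inverse-polynomial probability.

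This points to a basic question about one-way functions themselves: can every one-way function be made one-to-one on almost all inputs? This is classical for regular functions [GIL+90, GKL93]. To our knowledge it has been open for arbitrary functions, even with polynomial advice. We show that logarithmic advice suffices, and that the resulting function can be a pseudorandom generator of any polynomial stretch.

### 1.1. Our Results

An input of a function $F$ *collides* if another input has the same image. Write $\operatorname{col}(F)$ for the fraction of inputs that collide. Table 1 compares our results with the closest earlier ones.

*Table 1: Consequences of arbitrary one-way functions.*

| Setting | Earlier guarantee | This paper |
|---|---|---|
| Entropy-preserving generators | Conditioned on an inverse-polynomial event [LP20] | No conditioning and negligibly many colliding seeds, with logarithmic advice |
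| Local descriptions, tolerance $d$ | Failure between $1/\mathrm{poly}(m)$ and $O(m4^{-d})$ for $d=O(\log m)$ [Myr26] | Failure $\Theta(4^{-d})$, on lengths with gaps at most $n^\varepsilon$ |
| Computing $\mathsf K^t$ | Inverse-polynomial failure [LP20] | Constant failure, on the same lengths |
| Non-interactive zero knowledge, unbounded prover | Structured reference string [Ps05] | Uniform reference string, with logarithmic advice for the simulator |

**The generator.** The main result has no hypothesis on preimage sizes.

**Theorem 1.1** (Informal; restated as Corollary 3.4). *Assume one-way functions exist, and fix $\varepsilon>0$ and a polynomially bounded stretch $j=j(N)\ge1$. There is a pseudorandom generator $G:\{0,1\}^N\to\{0,1\}^{N+j}$, computable in polynomial time with $O(\log N)$ bits of advice, such that for all large $N$,*
$$\operatorname{col}(G)\le 2^{-j}+2^{-N^{1-\varepsilon}}.$$

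A random function with stretch $j$ has collision fraction $\Theta(2^{-j})$, which matches the first term. Taking $j=N$ gives an almost one-to-one one-way function. Taking $j$ constant gives a generator whose image has constant density.

**The precision–error tradeoff.** Write $\mathsf{pSC}^t_\theta$ for the $\theta$-quantile of the shortest local description length at query time $t$. Section 4.1 recalls its definition from [Myr26].

**Theorem 1.2** (Informal; restated as Theorem 4.4). *Fix $\varepsilon>0$, levels $0<\theta_1\le\theta_2<1$ and a large enough polynomial $t$. Given polynomially many uniform $n$-bit points, at least $n$ of them, with uniform labels, consider returning a value in $[\mathsf{pSC}^t_{\theta_1}-d,\ \mathsf{pSC}^t_{\theta_2}+d]$, where $0\le d\le n/5$. An estimator that ignores the data fails with probability $O(4^{-d})$. If one-way functions exist, every efficient estimator fails with probability $\Omega(4^{-d})$ on a set of lengths that meets $[n,n+n^\varepsilon]$ for all large $n$.*

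At these lengths, reading the data improves the error by at most a constant factor. The same method upgrades mild hardness of $\mathsf K^t$ to constant hardness.

**Theorem 1.3** (Informal; restated as Theorem 4.5). *There is a constant $\delta>0$ such that, for every large enough polynomial $t$, one-way functions exist if and only if every efficient algorithm for $\mathsf K^t$ errs with probability at least $\delta$ on uniform strings, at all large lengths in the same set.*

**Zero knowledge.** Non-interactive zero knowledge was introduced with a uniformly random reference string [BFM88]. Feige–Lapidot–Shamir obtained it for NP, with an unbounded prover, from one-way permutations [FLS99]. Pass–shelat showed that one-way functions suffice if the string is drawn from a structured distribution [Ps05]. Ghosal–Ishai–Korb–Kushilevitz–Lou–Sahai obtained a uniform string from a special kind of hash function, which a random oracle provides [GIK+23]. We obtain it from any one-way function.

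**Theorem 1.4** (Informal; restated as Theorem 5.1). *If one-way functions secure against polynomial-size circuits exist, then every NP language has a statistically sound non-interactive zero-knowledge proof with a uniform reference string. The prover is unbounded, the verifier is uniform, and the simulator takes $O(\log n)$ advice bits that depend only on the input length.*

### 1.2. Our Techniques

Let $g$ be a length-doubling generator, and let $r$ be the conditional entropy of a seed $s$ given $g(s)$. Given $\tau$ independent outputs of $g$, a hash of slightly more than $\tau r$ bits determines their seeds. A hash of slightly fewer than $\tau r$ bits is statistically uniform. The two ranges do not overlap, and the number of bits between them is too large to guess.

We make them overlap. Next to each $g(s_i)$ we publish a uniform decoy, in an order given by a secret bit $b_i$, and we hash the bits $b_i$ together with the seeds. A decoy almost never lies in the image of $g$, so the remaining entropy is still about $r$ per pair. A hash of about $\tau(r+\frac12)$ bits therefore determines the whole input.

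In the security proof we replace each decoy by another output of $g$. This change is undetectable even to a test that knows everything being hashed. Now either member of a pair could be the real one, so the remaining entropy is $r+1$ per pair. The same hash has become statistically uniform. The advice is an approximation of $r$.

The ingredients have precedents. Flattening, hashing and entropy advice come from Håstad–Impagliazzo–Levin–Luby [HILL99]. The switch of decoys is the equivocation of Naor's commitment [Nao91, DIO98], and the layout in pairs appears in hinting generators [KW19]. Hazay–López-Alt–Wee–Wichs gain entropy from a hidden choice among keys in order to tolerate leakage [HLWW13]. Such a gain is an instance of relaxed HILL entropy [Rey11]. Our contribution is to spend the gain on a hash that determines the entire seed.

Theorem 1.2 combines the generator with the density argument of [LP20] and the small-bias encoding of [Myr26]. It also needs a coding lemma with constant overhead. We obtain one by storing part of the seed in the choice of retained points.

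For Theorem 1.4, a cell of the reference string is a random polynomial. The prover opens it by giving a seed whose generator output the polynomial maps into a fixed small set. The number of seeds bounds how often a cell can be opened, whatever the advice. Almost-injectivity lets the honest prover meet this bound. The unopenable cells then serve as the hidden matrix of [FLS99], and a counting check in the style of [FF93] gives soundness. The use of a pseudorandom image of controlled density in place of a permutation follows [GIK+23].

### 1.3. Other Related Work

Goldreich–Levin–Nisan construct one-to-one one-way functions from number-theoretic assumptions [GLN95]. Bitansky–Paneth–Wichs construct injective families from one-way functions together with indistinguishability obfuscation [BPW16]. Black-box barriers are known for one-way permutations and for functions that are injective on every input [Rud88, KSS11, MM11]; see also [RS18]. They do not apply to a generator that is allowed a small fraction of colliding seeds.

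Haitner–Horvitz–Katz–Koo–Morselli–Shaltiel study one-way functions with approximable preimage size as a stronger assumption than plain one-wayness [HHK+09]. Theorem 1.1 supplies this property, with advice, outside a negligible set. Ball–Dachman-Soled obtain two-message witness-indistinguishable proofs with subexponential provers from one-way functions [BD23], whereas Theorem 1.4 gives simulation.

### 1.4. Discussion

The results have two limitations. The generator may have colliding seeds, and it needs advice. The usual ways of removing entropy advice combine all candidate values [HILL99] or discard the ends of a shifted sequence [HRV13], and neither preserves injectivity.

In Section 4 the decoder reads the advice from the input length. This is why our lower bounds hold on a set of lengths with short gaps, whereas the weaker bounds of [LP20, Myr26] hold at all large lengths. In Section 5 the prover sends the advice, so the simulator must know it. If the output entropy of the underlying generator can be computed within $1/16$ in polynomial time, then the advice and the restriction on lengths both disappear.

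### 1.5. Open Problems

**Open Problem 1.** Does every one-way function give an almost-injective generator without advice?

**Open Problem 2.** Does every one-way function give a generator, with polynomial advice, that has no colliding seeds?

**AI Disclosure.** The results, proofs and text were produced by Claude, an AI system, starting from [Myr26]. They have not been refereed.

### 1.6. Paper Organization

Section 2 collects standard tools, and Section 3 constructs the generator. Sections 4 and 5 give the two applications and can be read independently.

## 2. Preliminaries

We write $\log$ for the base-two logarithm and $U_\ell$ for a uniform $\ell$-bit string. PPT means probabilistic polynomial time. Distances between distributions are total variation distances. Binary matrices act over $\mathbb F_2$.

### 2.1. Hashing and Concentration

By Hoeffding's inequality, a sum of $\tau$ independent variables in $[0,b]$ exceeds its mean by $\tau\gamma$ with probability at most $\exp(-2\tau\gamma^2/b^2)$. The same bound holds below the mean.

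An $\ell\times D$ Toeplitz matrix $T$ is specified by $\ell+D-1$ bits. If these bits are uniform and $x\ne0$, then $Tx$ is uniform. We use the following standard form of the leftover hash lemma.

**Lemma 2.1** (Leftover hashing [HILL99]). *Let $(X,W)$ be jointly distributed, with $X\in\{0,1\}^D$. Suppose that $\Pr[X=x\mid W=w]\le2^{-h}$, except with probability $\delta$ over $(x,w)\sim(X,W)$. For an independent uniform $\ell\times D$ Toeplitz matrix $T$, the triple $(W,T,TX)$ is within $\delta+2^{(\ell-h)/2}$ of $(W,T,U_\ell)$.*

### 2.2. Cryptographic Background

A polynomial-time function is *one-way* if every efficient algorithm inverts it on a uniform input with negligible probability. In Section 3, "efficient" may mean either PPT or polynomial-size circuits, consistently in hypothesis and conclusion. Section 4 uses PPT algorithms, and Section 5 uses circuits.

**Theorem 2.2** ([Lev87, HILL99]; see [Gol01, Sections 2.4.1 and 3.3]). *There are fixed maps $g:\{0,1\}^k\to\{0,1\}^{2k}$ and $g_e:\{0,1\}^k\to\{0,1\}^e$, computable in time $\mathrm{poly}(k)$ and $\mathrm{poly}(k,e)$, such that $g_e(s)$ is a prefix of $g_{e+1}(s)$. If one-way functions exist, then $g(U_k)$ is pseudorandom, and so is $g_{e(k)}(U_k)$ for every polynomial $e$.*

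The maps can be fixed in advance because they are built from Levin's universal one-way function.

Our distributions are indexed by $k$ and by a fixed number of further integer parameters. We write $X\approx Y$ if the following holds for every constant $c$ and every efficient test that is given the parameters. The test's largest advantage, over all parameter values at most $k^c$, is negligible in $k$.

**Lemma 2.3** (Parameters do not help tests). *If one-way functions exist, then $g(U_k)\approx U_{2k}$ and $g_e(U_k)\approx U_e$, for any further parameters.*

*Proof.* By the prefix property it suffices to treat $g$ and $g_{k^c}$. A circuit can have the best parameter values built in. Suppose instead that a PPT test has advantage at least $1/p(k)$ for some parameter values, for infinitely many $k$. There are polynomially many choices of values, and both distributions are samplable. A PPT algorithm can therefore estimate every signed advantage within $1/(8p(k))$, with total failure probability $2^{-k}$. It runs the test with the values of largest estimated absolute advantage, and flips the answer if that estimate is negative. Its advantage is at least $3/(4p(k))-2^{1-k}$ infinitely often, contradicting Theorem 2.2. □

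The position in a hybrid argument can be treated as one more parameter. Hence $\approx$ is preserved under polynomially many hybrid steps.

## 3. An Almost-Injective Generator

For $y\in\{0,1\}^{2k}$, let $\mu(y)=|g^{-1}(y)|$, and put
$$r=r(k)=\mathbb E_{s\sim U_k}\log\mu(g(s))\in[0,k].$$
Thus $g(U_k)$ has Shannon entropy $k-r$. Call an integer $a\in\{0,\dots,8k+6\}$ *valid for $k$* if
$$r+\tfrac12\le \tfrac a8\le r+\tfrac34 .$$
A valid value always exists. Indeed, if $|\tilde r-r|\le1/16$, then an integer nearest to $8\tilde r+5$ is valid.

**Theorem 3.1** (Almost-injective generation). *For $k\ge4$, $N\ge k^5$, $j\ge1$ and $0\le a\le8k+6$, there is a map $G=G_{k,a,N,j}:\{0,1\}^N\to\{0,1\}^{N+j}$, computed from these parameters by one algorithm in time $\mathrm{poly}(N,j)$. Put $\eta=2^{-N/k^4}$. When $a$ is valid for $k$, the following hold.*

1. *For all large $k$, we have $\operatorname{col}(G)\le2^{-j}+\eta$, and $G(U_N)$ has Shannon entropy at least $N-2^{-j}-N\eta$.*
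2. *If one-way functions exist, then $G(U_N)\approx U_{N+j}$.*

We define $G$ and then prove the two items as Lemmas 3.2 and 3.3.

**Parameters.** Set
$$\tau=8\left\lfloor \frac N{128k}\right\rfloor,\qquad D=k+\tau(k+1),\qquad \ell=\frac{a\tau}8,$$
$$N_0=D+2k\tau,\qquad J=2k\tau+\ell-D,\qquad e=\max\{0,j-J\}.$$
Then $N/(32k)\le\tau\le N/(16k)$ and $\ell\le D\le2k\tau$. Consequently $N_0\le4k\tau$ and $0\le J\le2k\tau$.

**The seed.** Split the seed into three parts $(x,v,\kappa)$.

- The part $x=(s_0,b_1,s_1,\dots,b_\tau,s_\tau)$ has $D$ bits, with $s_i\in\{0,1\}^k$ and $b_i\in\{0,1\}$.
- The part $v=(v_1,\dots,v_\tau)$ consists of decoys $v_i\in\{0,1\}^{2k}$.
- The part $\kappa$ has the remaining $N-N_0\ge12k\tau$ bits.

The first $2D\le4k\tau$ bits of $\kappa$ supply an $\ell\times D$ Toeplitz matrix $T$. The next $N_0+J\le6k\tau$ bits supply a Toeplitz matrix $T'$ with $N_0+j$ rows and $\max\{0,J-j\}$ columns. A matrix with no columns needs no bits and acts as zero.

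**The output.** Form the pairs
$$u_i=\begin{cases}(g(s_i),\,v_i)&\text{if }b_i=0,\\ (v_i,\,g(s_i))&\text{if }b_i=1,\end{cases}$$
and write $u=(u_1,\dots,u_\tau)$. Define the *core*
$$C_T(x,v)=\bigl(u,\ Tx,\ g_e(s_0)\bigr).$$
Its length is $4k\tau+\ell+e=N_0+\max\{j,J\}$. Split it as $(c',c'')$ with $|c'|=N_0+j$, and output
$$G(x,v,\kappa)=(\kappa,\ c'\oplus T'c'').$$
The seed $s_0$ and the matrix $T'$ serve only to make the stretch exactly $j$.

**Lemma 3.2** (Few collisions). *Item 1 of Theorem 3.1 holds whenever $a/8\ge r+1/2$.*

*Proof.* We count the inputs that produce the same pairs $u$, and then show that the hash separates them.

A pair $u_i=(y_0,y_1)$ arises from exactly $\mu(y_0)+\mu(y_1)$ triples $(b_i,s_i,v_i)$. Put
$$Z_i=\log\bigl(\mu(g(s_i))+\mu(v_i)\bigr)\in[0,k+1].$$
Exactly $2^{k+\sum_iZ_i}$ inputs $(x',v')$ produce the same $u$ as $(x,v)$, where the factor $2^k$ counts the choices of $s_0$. These inputs have distinct parts $x'$, since $u$ and $x'$ determine $v'$.

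The variables $Z_i$ are independent. We have $\mu(g(s_i))\ge1$, and $\log(1+z)\le z$ for integers $z\ge0$. Hence
$$\mathbb E Z_i\le r+\mathbb E\log(1+\mu(v_i))\le r+\mathbb E\mu(v_i)=r+2^{-k}\le r+\tfrac18 .$$
By Hoeffding's inequality, $\sum_iZ_i\le\tau(r+3/8)$ except with probability $\exp(-\tau/(8(k+1)^2))$.

Fix $(x,v)$ satisfying this bound. Each $x'\ne x$ has $Tx'=Tx$ with probability $2^{-\ell}\le2^{-\tau(r+1/2)}$. A union bound gives
$$\Pr_{x,v,T}[(x,v)\text{ collides under }C_T]\le\exp\!\Bigl(-\frac{\tau}{8(k+1)^2}\Bigr)+2^{k-\tau/8}.$$
Since $\tau\ge N/(32k)$ and $N\ge k^5$, the right side is $2^{-\Omega(N/k^3)}$. This is at most $\eta$ for large $k$.

Seeds with the same output have the same $\kappa$, so it remains to account for $T'$. Fix $(x,v,T)$ such that $(x,v)$ does not collide under $C_T$. A different core with the same part $c''$ gives a different output. A core with a different part $c''$ gives the same output with probability $2^{-N_0-j}$ over $T'$. There are $2^{N_0}$ inputs $(x',v')$, so the expected number of other preimages is at most $2^{-j}$. This proves the collision bound.

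The entropy loss of $G$ is the expected logarithm of the number of preimages. Colliding cores contribute at most $N\eta$. The others contribute at most $2^{-j}$, again by $\log(1+z)\le z$. □

**Lemma 3.3** (Pseudorandomness). *Item 2 of Theorem 3.1 holds whenever $a/8\le r+3/4$.*

*Proof.* For each fixed $\kappa$, the map $(c',c'')\mapsto c'\oplus T'c''$ sends a uniform string to a uniform string. It therefore suffices to show that
$$\mathcal H_0=(\kappa,\ u,\ Tx,\ g_e(s_0))$$
is indistinguishable from uniform. We change this distribution in three steps.

First, let $\mathcal H_1$ be obtained by setting $v_i=g(s_i')$ for fresh independent seeds $s'_i$. The tuple $\mathcal H_0$ is efficiently computable from $(x,v,\kappa)$, and $v$ is independent of $(x,\kappa)$. Lemma 2.3 and a hybrid argument give $\mathcal H_0\approx\mathcal H_1$.

Second, let $\mathcal H_2$ be $\mathcal H_1$ with $Tx$ replaced by an independent uniform string. In $\mathcal H_1$, whenever $g(s)=y_b$,
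$$\Pr[b_i=b,\ s_i=s,\ u_i=(y_0,y_1)]=\tfrac12\,2^{-2k}\mu(y_{1-b}).$$
Summing over $(b,s)$ gives $\Pr[u_i=(y_0,y_1)]=2^{-2k}\mu(y_0)\mu(y_1)$. The coordinates are independent, so the sampled $x$ has conditional probability
$$\Pr[x\mid u,s_0]=\prod_{i=1}^\tau\frac1{2\mu(g(s_i))}.$$
The variables $\log\mu(g(s_i))$ are independent, lie in $[0,k]$ and have mean $r$. By Hoeffding's inequality, this conditional probability is at most $2^{-\tau(r+7/8)}$ except with probability $\exp(-\tau/(32k^2))$.

Apply Lemma 2.1 with $W=(u,s_0)$ and $\ell\le\tau(r+3/4)$. The bits of $\kappa$ that do not specify $T$ are independent of everything else. The distance between $\mathcal H_1$ and $\mathcal H_2$ is therefore at most
$$\exp\!\Bigl(-\frac{\tau}{32k^2}\Bigr)+2^{-\tau/16}.$$
This is negligible because $\tau\ge k^4/32$.

Third, $\mathcal H_2$ consists of uniform bits, $2\tau$ outputs of $g$ and one output of $g_e$, all independent. By Lemma 2.3 it is indistinguishable from uniform. □

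**Corollary 3.4** (Restatement of Theorem 1.1). *Assume one-way functions exist. Fix $\varepsilon>0$ and a polynomially bounded $j(N)\ge1$. There is a pseudorandom generator from $N$ to $N+j$ bits, computable in polynomial time with $O(\log N)$ advice bits, whose collision fraction is at most $2^{-j}+2^{-N^{1-\varepsilon}}$ for all large $N$. This generator is also hard to invert.*

*Proof.* Choose an integer $C\ge\max\{5,4/\varepsilon\}$ and put $k=\lfloor N^{1/C}\rfloor$. The advice consists of $j$ and a valid $a$. All parameters are polynomial in $k$, and $N/k^4\ge N^{1-\varepsilon}$, so Theorem 3.1 applies.

Every image point has probability at least $2^{-N}$ under $G(U_N)$ and probability $2^{-N-j}$ under $U_{N+j}$. An inverter with success $\delta$ on $G(U_N)$ thus has success at most $\delta/2$ on $U_{N+j}$. Checking its answer gives a test with advantage at least $\delta/2$, so $\delta$ is negligible. □

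## 4. Optimal Hardness on Uniform Data

Writing the advice inside a description would cost a growing number of bits. We let the input length carry it instead. Fix an integer $C\ge6$, and put
$$k(n)=\lfloor n^{1/C}\rfloor,\qquad a(n)=n\bmod(8k(n)+7),$$
$$I_C=\{n: a(n)\text{ is valid for }k(n)\}.$$

For all large $n$, the set $I_C$ meets $[n,n+20n^{1/C}]$. Indeed, write $k=k(n)$. The function $k(\cdot)$ changes at most once on $[n,n+16k+30]$. It is therefore constant on $8k+15$ consecutive integers there, and $a(\cdot)$ takes every possible value on them.

### 4.1. Certificates and Imported Tools

We use the model of [Myr26, Definition 2.5]. The sample size $m=m(n)$ and the query time $t=t(n)$ are polynomially bounded and computable in polynomial time. A dataset $(x,y)$ has points $x_1,\dots,x_m\in\{0,1\}^n$ and labels $y\in\{0,1\}^m$.

A *certificate* has a set $A\subseteq[m]$ of retained indices, one tag bit for each, and a program $\beta$. Its *price* is $\lambda_m(|A|)+|A|+|\beta|$, where
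$$\lambda_m(i)=\lceil\log(m+1)\rceil+\Bigl\lceil\log\binom mi\Bigr\rceil .$$
A program is a fixed header, which names a procedure, followed by a payload. A fixed universal decoder with polynomial overhead receives $\beta$, the list of retained points and tags in index order, and a query point, each with an end marker. It also reads a public tape $w\in\{0,1\}^t$. It returns a bit after at most $t$ steps, with zero as the default.

The certificate is *valid on $w$* if the decoder returns $y_i$ on every query $x_i$. The quantity $\mathsf{pSC}^t_\theta(x,y)$ is the least $s$ such that at least a $\theta$ fraction of tapes admit a valid certificate of price at most $s$. It is $\infty$ if there is no such $s$, and estimators may output $\infty$.

**Lemma 4.1** (Imported tools).

1. ([Myr26, Lemma 3.1].) *For every $x$, $t$ and integer $s\ge0$, at most $2^{s+1}/\theta$ label vectors satisfy $\mathsf{pSC}^t_\theta(x,y)\le s$.*
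2. ([AGHP92]; [Myr26, Theorem 4.3, and Lemma 4.4 with its proof].) *For large $n$ there is a uniformly polynomial-time map $S_n:\{0,1\}^n\to\{0,1\}^{m+5}$ with the following property. Let $M_X$ be the matrix with rows $S_n(X_i)$, for independent uniform points $X_1,\dots,X_m$, and put $\rho=(1+m^{-3})^m$. Then $(X,M_XU_{m+5})$ is within $2^{-5}+\rho-1$ of $(X,U_m)$, and $\Pr[M_Xz=0]\le\rho2^{-m}$ for every $z\ne0$.*

### 4.2. Coding and Transfer

The coding lemma of [Myr26, Lemma 3.3], which follows [LOZ22], has overhead $\log(m+1)+O(1)$. Its certificates retain no points but still pay for the size field. We remove the logarithmic term by running the same hashing argument over retained sets of many sizes.

**Lemma 4.2** (Coding with constant overhead). *Fix $m(n)\ge n$ and $0<\theta<1$. Let $\Phi(n,N,\sigma,z)$ be a bit computable in time $\mathrm{poly}(n)$, where $|z|=n$ and $\sigma$ has a polynomially bounded, polynomial-time computable length $q(n,N)$. There are a positive integer $c$ and a polynomial $t_0$ such that the following holds for $t\ge t_0$, large $n$ and $m/2\le N\le m$. If the points of $x$ are distinct and*
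$$\Pr_\sigma[\Phi(n,N,\sigma,x_i)=y_i\text{ for all }i]\ge2^{-N},$$
*then $\mathsf{pSC}^t_\theta(x,y)\le N+c$.*

*Proof.* Choose an integer $c'$ with $2^{c'}\ge128/(1-\theta)$. A *candidate* consists of a set $A$ of size $i\le m/32$, its tags, and a payload $\pi$ with
$$\lambda_m(i)+i+|\pi|=N+c'.$$
For these $i$ we have $\log\binom mi\le m/4$, so $\lambda_m(i)+i\le m/2\le N$ for large $n$. The number of candidates of size $i$ is therefore
$$\binom mi2^{N+c'-\lambda_m(i)}\ge\frac{2^{N+c'}}{4(m+1)}.$$
There are at least $(m+1)/32$ sizes, hence at least $2^N/(1-\theta)$ candidates. Since the points are distinct, different candidates give the decoder different pairs of retained list and payload.

Use the following fixed procedure. It obtains $n$ from the query, computes $m$, and obtains $i$ from the length of the retained list. It recovers $N$ from the equation defining a candidate. It encodes the list and payload injectively as a string $\xi$ whose length depends only on $n$, by padding each with $10\cdots0$. It reads an affine map $H$ with $q(n,N)$ output bits from the public tape, and returns $\Phi(n,N,H(\xi),z)$ on query $z$. One polynomial $t_0$ bounds its running time and tape use.

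The values $H(\xi)$ of the candidates are uniform and pairwise independent. The number of candidates that produce the labels $y$ thus has mean $\nu\ge1/(1-\theta)$ and variance at most $\nu$. By Chebyshev's inequality it is zero with probability at most $1/\nu\le1-\theta$. Every candidate has price $N+c'$ plus the header length. □

The next lemma is the density argument of [LP20], in the form that almost-injectivity permits.

**Lemma 4.3** (Transfer). *Let $X$, $Y\sim U_m$ and $\sigma\sim U_N$ be independent, and let $F_X:\{0,1\}^N\to\{0,1\}^m$. Let $\mathrm{lo}\le\mathrm{hi}$ be functions of $(x,y)$. Say that an algorithm $B$ fails if its output is not in $[\mathrm{lo}-d,\mathrm{hi}+d]$. Suppose that for some integer $s$:*

1. *$\Pr[\mathrm{lo}(X,Y)\le s]\le1/10$;*
2. *with probability at least $9/10$, the seed $\sigma$ does not collide under $F_X$ and $\mathrm{hi}(X,F_X(\sigma))\le s-2d$;*
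3. *the probabilities that $B$ outputs a value above $s-d$ on $(X,Y)$ and on $(X,F_X(\sigma))$ differ by at most $1/10$.*

*Then $B$ fails on $(X,Y)$ with probability at least $\min\{1/10,\,2^{N-m-1}\}$.*

*Proof.* Assume that the failure probability is below $1/10$. By item 1, the output exceeds $s-d$ with probability at least $8/10$ on $(X,Y)$. By item 3, it does so with probability at least $7/10$ on $(X,F_X(\sigma))$. With probability at least $6/10$, the event of item 2 holds as well. In that case $B$ fails on a pair $(x,y)$ for which $y$ has exactly one preimage under $F_x$. The probability of such a pair under $(X,Y)$ is exactly $2^{N-m}$ times its probability under $(X,F_X(\sigma))$. □

### 4.3. The Precision–Error Theorem

**Theorem 4.4** (Optimal error; restatement of Theorem 1.2). *Fix $C\ge6$, a sample size $m(n)\ge n$ and constants $0<\theta_1\le\theta_2<1$. There are positive constants $c,c_-,c_+$ and a polynomial $t_0$ such that the following holds for every query time $t\ge t_0$. Consider the task of returning a value in $[\mathsf{pSC}^t_{\theta_1}-d,\ \mathsf{pSC}^t_{\theta_2}+d]$ on independent uniform points and labels.*

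1. *For all large $n$ and all integers $0\le d\le n/5$, the answer $m+c-d$ fails with probability at most $c_+4^{-d}$.*
2. *If one-way functions exist, then every PPT algorithm given $(1^n,d,X,Y)$ fails with probability at least $c_-4^{-d}$, for all large $n\in I_C$ and all integers $0\le d\le n/5$.*

*Proof.* For item 1, let $\Phi$ evaluate a Boolean function from a standard $m$-wise independent family [Vad12, Corollary 3.34]. On distinct points, each labeling has probability $2^{-m}$. Lemma 4.2 with $N=m$ gives $\mathsf{pSC}^t_{\theta_1}\le\mathsf{pSC}^t_{\theta_2}\le m+c$.

The answer can then fail only if $\mathsf{pSC}^t_{\theta_2}\le m+c-2d-1$. By Lemma 4.1 this has probability at most $2^c4^{-d}/\theta_2$. Repeated points have probability at most $m^22^{-n}$, which is at most $4^{-d}$ for large $n$.

For item 2, write $G=G_{k(n),a(n),N,m+5-N}$ for $m/2\le N\le m$. The requirement $N\ge k(n)^5$ holds for large $n$ because $C\ge6$. Apply Lemma 4.2 at level $\theta_2$, with $q(n,N)=N$, to
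$$\Phi(n,N,\sigma,z)=\langle S_n(z),G(\sigma)\rangle .$$
Let $c_1$ be the resulting constant, and let $t_0$ cover both applications of the lemma. Choose an integer $c_0\ge5$ with $2^{1-c_0}\le\theta_1/10$. Put
$$s=m-c_0,\qquad N=s-2d-c_1,\qquad F_X(\sigma)=M_XG(\sigma).$$
Since $d\le m/5$, we have $m/2\le N\le m-5$ for large $n$. We check the hypotheses of Lemma 4.3 for $n\in I_C$, with the two quantiles as $\mathrm{lo}$ and $\mathrm{hi}$.

The first hypothesis follows from the counting bound and the choice of $c_0$.

For the second, if $\sigma$ collides under $F_X$, then it collides under $G$, or $M_X$ annihilates a nonzero difference $G(\sigma)\oplus G(\sigma')$. The stretch of $G$ is at least $10$. By Theorem 3.1 and Lemma 4.1, the probability of a collision is at most
$$2^{-10}+\eta+\rho2^{N-m}\le2^{-10}+2^{-5}+o(1).$$
The points are distinct with probability $1-o(1)$. In that case Lemma 4.2 gives $\mathsf{pSC}^t_{\theta_2}(X,F_X(\sigma))\le N+c_1=s-2d$.

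For the third, Theorem 3.1 gives $(X,F_X(\sigma))\approx(X,M_XU_{m+5})$. This holds uniformly in $n$ and $d$, since both are polynomially bounded in $k(n)$. The latter distribution is within $2^{-5}+o(1)$ of $(X,Y)$.

Lemma 4.3 now gives failure probability at least $2^{N-m-1}=2^{-c_0-c_1-1}4^{-d}$. □

The hardness proofs of [Myr26] retain no points, whereas this one relies on them. Only $O(2^s/m)$ certificates of price at most $s$ have an empty retained set, so planting only those would lose a factor of $m$.

### 4.4. Time-Bounded Kolmogorov Complexity

Fix a universal machine $V$ with polynomial overhead and the same header convention. Let $\mathsf K^t(y)$ be the length of a shortest program on which $V$ prints $y$ within $t(|y|)$ steps.

**Theorem 4.5** (Constant-error characterization; restatement of Theorem 1.3). *Fix $C\ge6$. There are $\delta>0$ and a polynomial $t_0$, depending only on $C$ and $V$, such that the following are equivalent for every polynomial $t\ge t_0$.*

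1. *One-way functions exist.*
2. *Every PPT algorithm fails to compute $\mathsf K^t(U_m)$ with probability at least $\delta$, for all large $m\in I_C$.*
3. *There is a polynomial $p$ such that every PPT algorithm, for all large $n$, fails to compute $\mathsf K^t(U_m)$ with probability at least $1/p(m)$ for some $m\in[n,2n]$.*

*Proof.* Assume item 1. A fixed procedure reads a self-delimiting code for $j$ followed by a seed $\sigma$. It sets $N=|\sigma|$ and $m=N+j$, and prints $G_{k(m),a(m),N,j}(\sigma)$. This program has length $m-j+O(\log j)$. Fix a constant $j\ge5$ for which the length is at most $m-5$. Let $t_0$ cover this procedure and the one that prints its payload.

Apply Lemma 4.3 with no side information $X$, with $\mathrm{lo}=\mathrm{hi}=\mathsf K^t$, and with $d=0$ and $s=m-5$. Counting programs gives its first hypothesis, and Theorem 3.1 gives the other two. Item 2 follows with $\delta=2^{-j-1}$.

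Item 2 implies item 3 because $I_C$ meets $[n,2n]$ for large $n$.

The last implication is the argument of [LP20], applied to a range of lengths at once. On an input of length $M$, put $n=\lfloor M/8\rfloor$. Let $f$ read two $\lceil\log4n\rceil$-bit integers $m,i$ and a string $\pi\in\{0,1\}^{3n}$. It outputs $(m,i,y)$ if $m\le2n$, $i\le3n$, and the first $i$ bits of $\pi$ print an $m$-bit string $y$ within $t(m)$ steps. Otherwise it outputs $\bot$.

If one-way functions do not exist, then neither do weak one-way functions [Gol01, Section 2.3]. Hence, for every polynomial $R$, some PPT algorithm inverts $f$ with failure at most $1/R(M)$ for infinitely many $M$. We have $\mathsf K^t(y)\le|y|+c$ for a constant $c$. On input $y\in\{0,1\}^m$, run the inverter on $(m,i,y)$ for all $i\le m+c$ and all $M\le8m+7$. Output the least $i$ for which a verified preimage is found.

Fix a large $M$ at which the inverter succeeds, and let $m\in[n,2n]$. Each triple $(m,\mathsf K^t(y),y)$ has probability at least $(8n)^{-2}2^{-m-c}$ under $f(U_M)$. The algorithm therefore errs on $U_m$ with probability at most $2^{c+6}n^2/R(M)$. For a large enough polynomial $R$, this contradicts item 3. □

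## 5. Zero Knowledge with a Uniform Reference String

Throughout this section, tests are polynomial-size circuits.

**Theorem 5.1** (Restatement of Theorem 1.4). *Assume that one-way functions secure against polynomial-size circuits exist, and let $L\in\mathsf{NP}$. There are an unbounded randomized prover $P$, a deterministic polynomial-time verifier and a PPT simulator with the following properties. Let $R$ be a uniform string whose length is a fixed polynomial in the input length.*

1. *For $x\in L$, the verifier accepts $(x,R,P(x,R))$ except with negligible probability.*
2. *Except with exponentially small probability over $R$, no $x\notin L$ of that input length has an accepted proof.*
3. *For $x\in L$, the simulator, given $x$ and $O(\log|x|)$ advice bits depending only on $|x|$, outputs a distribution computationally indistinguishable from $(R,P(x,R))$.*

It suffices to treat Hamiltonicity of directed graphs on $n$ vertices. Indeed, $L$ reduces to this problem with $n\ge|x|$ depending only on $|x|$. We assume that $n$ is large, since the verifier can decide small instances itself.

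### 5.1. Cells and Their Openings

Put
$$N=n^5,\qquad W=100n^4,\qquad q_0=n/W^2 .$$
Identify $\{0,1\}^{2N}$ with a field $\mathbb F$, constructed in deterministic polynomial time [Sho90]. Write $G_a=G_{n,a,N,N}:\{0,1\}^N\to\mathbb F$. For valid $a$, Theorem 3.1 gives $\operatorname{col}(G_a)\le2^{1-n}$.

Let $\Theta\subseteq\mathbb F$ be an initial segment in lexicographic order. Its size is a polynomial-time computable integer within one of $2^N\ln(1/q_0)$. Put $\vartheta=|\Theta|/|\mathbb F|$ and $\lambda=2^N\vartheta$. Then $|\lambda-\ln(1/q_0)|\le2^{-N}$, so $e^\lambda$ is polynomially bounded and $\lambda^n/n!$ is negligible.

A *cell* is a uniformly random polynomial $h$ over $\mathbb F$ of degree below $n$. Its values at any $n$ distinct points are independent and uniform. An *$a$-opening* of $h$ is a seed $\sigma$ with $h(G_a(\sigma))\in\Theta$.

We use the following consequence of Taylor's theorem. For integers $z\ge0$ and $K\ge1$, and for $0\le\xi\le1$,
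$$\Bigl|(1-\xi)^z-\sum_{i<K}(-\xi)^i\binom zi\Bigr|\le\xi^K\binom zK. \tag{1}$$
At $\xi=1$ the first term is the indicator of $z=0$.

**Lemma 5.2** (Unopenable cells). *Let $Y\subseteq\mathbb F$ have size at most $2^N$, and let $Z$ count the $y\in Y$ with $h(y)\in\Theta$. Then $\Pr[Z=0]\ge q_0-\mathrm{negl}(n)$. If $|Y|\ge(1-2^{1-n})2^N$, then $|\Pr[Z=0]-q_0|$ is negligible. Both bounds are uniform in $Y$.*

*Proof.* For $i\le n$, independence gives
$$\beta_i:=\mathbb E\binom Zi=\binom{|Y|}i\vartheta^i\le\frac{\lambda^i}{i!}.$$
By (1), both $\Pr[Z=0]$ and $(1-\vartheta)^{|Y|}$ are within $\beta_n$ of $\sum_{i<n}(-1)^i\beta_i$. The quantity $(1-\vartheta)^{|Y|}$ decreases with $|Y|$. It is negligibly close to $e^{-\lambda}$, and hence to $q_0$, when $(1-2^{1-n})2^N\le|Y|\le2^N$. □

Fix a valid $a$, and let $S$ be the set of seeds that do not collide under $G_a$. In the *honest experiment*, $h$ is uniform and $Z$ counts its $a$-openings in $S$. If $Z>0$, the seed $\sigma$ is uniform among those openings.

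In the *planted experiment*, $\sigma$ is a uniform seed and $h$ is uniform subject to $h(G_a(\sigma))\in\Theta$. This can be sampled in polynomial time with exponentially small error.

**Lemma 5.3** (Hiding). *In the honest experiment:*

1. *conditioned on $Z=0$, the cell $h$ is indistinguishable from uniform;*
2. *conditioned on $Z>0$, the pair $(h,\sigma)$ is indistinguishable from a planted pair;*
3. *conditioned on $Z>0$, the cell $h$ is indistinguishable from uniform.*

*Proof.* We first show that planting further openings is undetectable. We then express the honest distributions as signed combinations of planted ones.

For $0\le i<n$, define $\mathcal P_i$ as follows. Draw independent uniform seeds $\sigma_1,\dots,\sigma_i$ and put $y_l=G_a(\sigma_l)$. Draw $h$ uniformly subject to $h(y_l)\in\Theta$ for all $l$, by interpolation. Output $h$, together with $\sigma_1$ if $i\ge1$.

We claim that $\mathcal P_{i+1}\approx\mathcal P_i$ for $1\le i\le n-2$, and that the same holds for $i=0$ when $\sigma_1$ is omitted. By Theorem 3.1 we may replace $y_{i+1}$ by a uniform field element. At statistical cost $n/|\mathbb F|$, we may take it uniform outside $\{y_1,\dots,y_i\}$. Fix the first $i$ seeds. The density of the new distribution of $h$ with respect to the old one is
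$$\mathbb E_{y\notin\{y_1,\dots,y_i\}}\ \frac{\mathbf 1[h(y)\in\Theta]}{\vartheta}.$$
Under the old distribution these indicators are pairwise independent with mean $\vartheta$, because $i+2\le n$. The density therefore has mean one and variance at most $2/|\Theta|\le2^{1-N}$. The two distributions are exponentially close, which proves the claim.

Let $\mathcal P_i^*$ be $\mathcal P_i$ conditioned on the seeds being distinct elements of $S$. It is within $n2^{1-n}+n^22^{-N}$ of $\mathcal P_i$. Put $\beta_i=\binom{|S|}i\vartheta^i$. Any $i$ distinct seeds in $S$ are all openings with probability $\vartheta^i$. Summing over tuples of seeds shows that, for tests $\mathcal A$ with values in $[0,1]$,
$$\mathbb E\Bigl[\mathcal A(h)\binom Zi\Bigr]=\beta_i\,\mathbb E_{\mathcal P_i^*}\mathcal A,\qquad
\mathbb E\Bigl[\sum_{\sigma}\mathcal A(h,\sigma)\,\frac1i\binom{Z-1}{i-1}\Bigr]=\beta_i\,\mathbb E_{\mathcal P_i^*}\mathcal A. \tag{2}$$
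In the second identity $i\ge1$, and $\sigma$ ranges over the openings of $h$ in $S$.

Define $\Lambda_0(\mathcal A)=\mathbb E[\mathcal A(h)\mathbf 1_{Z=0}]$ and $\Lambda_1(\mathcal A)=\mathbb E[\sum_\sigma\mathcal A(h,\sigma)/Z]$, with an empty sum equal to zero. Equation (1) at $\xi=1$ and the first identity in (2) give
$$\Bigl|\Lambda_0(\mathcal A)-\sum_{i=0}^{n-1}(-1)^i\beta_i\,\mathbb E_{\mathcal P_i^*}\mathcal A\Bigr|\le\beta_n. \tag{3}$$
For $Z\ge1$, integrating (1) over $\xi\in[0,1]$ with $z=Z-1$ and $K=n-1$ gives
$$\Bigl|\frac1Z-\sum_{i=1}^{n-1}\frac{(-1)^{i-1}}i\binom{Z-1}{i-1}\Bigr|\le\frac1n\binom{Z-1}{n-1}=\frac1Z\binom Zn .$$
With the second identity in (2), this yields
$$\Bigl|\Lambda_1(\mathcal A)-\sum_{i=1}^{n-1}(-1)^{i-1}\beta_i\,\mathbb E_{\mathcal P_i^*}\mathcal A\Bigr|\le\beta_n. \tag{4}$$

Fix $b\in\{0,1\}$ and an efficient test $\mathcal A$, and put $\alpha=\mathbb E_{\mathcal P_b}\mathcal A$. By the claim, $|\mathbb E_{\mathcal P_i^*}\mathcal A-\alpha|\le\nu$ for all $b\le i<n$, where $\nu$ is negligible. Apply (3) or (4) both to $\mathcal A$ and to the constant test $1$. Since $\sum_i\beta_i\le e^\lambda$,
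$$|\Lambda_b(\mathcal A)-\alpha\Lambda_b(1)|\le e^\lambda\nu+2\beta_n .$$
The right side is negligible. By Lemma 5.2 with $Y=G_a(S)$, both $\Lambda_0(1)=\Pr[Z=0]$ and $\Lambda_1(1)=\Pr[Z>0]$ are at least an inverse polynomial. Dividing by $\Lambda_b(1)$ proves items 1 and 2. Item 3 follows from item 2 and the case $i=0$ of the claim. □

### 5.2. The Proof System

The reference string consists of $Q=1000n^6$ *blocks*, each a $W\times W$ array of independent cells. It is thus a uniform bit string.

Let $\Gamma$ be a directed graph on $[n]$. A *copy* of $\Gamma$ is specified by rows $\rho_1<\dots<\rho_n$, columns $\gamma_1<\dots<\gamma_n$ and a permutation $\pi$ of $[n]$. It occupies the positions
$$\{(\rho_{\pi(u)},\gamma_{\pi(v)}):(u,v)\text{ is an edge of }\Gamma\}.$$
A *tour* is a set of positions occupied by a copy of the directed $n$-cycle. A *window* for $\Gamma$ is either a copy of $\Gamma$, or a set of at most $n$ positions that is not a tour.

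Call a random set of positions *ideal* if it contains each position independently with probability $q_0$. Let $p$ be the probability that an ideal set has at most $n$ elements. This rational number is computable in polynomial time.

**The verifier.** A proof contains a value $a\in\{0,\dots,8n+6\}$. For some of the blocks, it also contains a window and an $a$-opening of every cell outside that window. The verifier checks the windows and openings. It accepts if they are supplied for at least $(p-1/(10n^2))Q$ blocks.

**The prover.** The prover uses a fixed valid value $a=a_n$ and a fixed Hamiltonian cycle of $\Gamma$. In each block, let $H$ be the set of *holes*, the cells with no opening in $S$.

- If $|H|>n$, it skips the block.
- If $|H|\le n$ and $H$ is not a tour, it uses $H$ as the window.
- If $H$ is a tour, it uses a copy of $\Gamma$ on the rows and columns of $H$. It chooses $\pi$ uniformly among the $n$ permutations that carry its Hamiltonian cycle onto $H$.

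The window contains every hole. The prover opens each cell outside it with a uniform opening from $S$.

*Proof of Theorem 5.1.* We prove the three properties in order.

*Completeness.* By Lemma 5.2, the set of holes in a block is negligibly close to ideal. Each block is therefore used independently with probability at least $p-\mathrm{negl}(n)$. By Hoeffding's inequality, the verifier accepts except with negligible probability.

*Soundness.* Fix a non-Hamiltonian graph $\Gamma$ and any $a$, valid or not. Let $H$ now be the set of cells in a block that have no $a$-opening at all. The block can be used only if $H$ lies inside a window.

The image of $G_a$ has at most $2^N$ elements. By Lemma 5.2, each cell belongs to $H$ independently with probability at least $q_0-\mathrm{negl}(n)$. Lying inside a window is preserved under taking subsets. Up to a negligible term, it therefore suffices to bound the probability of this event for an ideal set $H$.

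Call $H$ *scattered* if no two of its positions share a row or a column. This fails with probability at most $W^3q_0^2=1/(100n^2)$. A window meets at most $n$ rows, so a scattered set inside a window has at most $n$ elements.

No tour lies inside a window. A set of at most $n$ positions containing a tour is that tour. A copy of $\Gamma$ containing a tour has the same rows and columns as the tour, and so exhibits a Hamiltonian cycle of $\Gamma$. Therefore
$$\Pr[H\text{ lies in a window}]\le p-\Pr[H\text{ is a tour}]+\frac1{100n^2}.$$

The size $|H|$ is binomial with mean and mode $n$. Markov's inequality gives $\Pr[|H|<2n]\ge1/2$, and so $\Pr[|H|=n]\ge1/(4n)$. Conditioned on being scattered of size $n$, and on its rows and columns, $H$ is a uniform permutation matrix. It is then a tour with probability $1/n$. Hence
$$\Pr[H\text{ is a tour}]\ge\frac1n\Bigl(\frac1{4n}-\frac1{100n^2}\Bigr)\ge\frac{24}{100n^2}.$$

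For large $n$, each block can thus be used with probability at most $p-1/(5n^2)$. By Hoeffding's inequality, enough blocks can be used with probability at most $\exp(-2Q/(100n^4))=e^{-20n^2}$. A union bound over $8n+7$ values of $a$ and at most $2^{n^2}$ graphs gives soundness error below $2^{-n^2}$.

*Zero knowledge.* The simulator receives $a_n$ as advice and draws an ideal set $H$ for each block. It skips blocks and chooses windows as the prover does, except that for a tour it chooses $\pi$ uniformly among all $n!$ permutations. It draws each opened cell and its opening from the planted experiment. It draws all other cells uniformly.

The real transcript can be generated in the same order. First draw the hole patterns and the windows. Then draw the cells and openings independently from the honest experiment, conditioned on $Z=0$ for holes and on $Z>0$ elsewhere.

Fix the patterns and windows. By Lemma 5.3, we may replace each opened cell and its opening by a planted pair, and each unopened cell by a uniform cell. In each hybrid step, the graph and the rest of the transcript can be built into the test circuit. After these replacements, the transcript is generated from the windows exactly as in the simulation.

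It remains to compare the windows. Replacing the real hole patterns by ideal ones has negligible statistical cost. Condition on $H$ being a tour with given rows and columns. It is then uniform among the $(n-1)!$ tours on them. Every permutation carries the prover's cycle onto exactly one of these tours, so the prover chooses it with probability $1/((n-1)!\cdot n)=1/n!$. This is the simulator's distribution. □
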